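# Limits of Route Bidding in Mobile Ad hoc Networks with Overlapping Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khaledi, Khaledi and Rabiee reduce the overpayment of routing auctions by letting whole routes bid. Their analysis assumes independent bids, which fits node-disjoint routes. We determine how far the idea extends when routes share nodes and each route maximizes the joint profit of its nodes. We consider least-hop routes with $h$ relays, a bounded number of candidate relays per hop, and i.i.d. discrete costs that are independent of link durations.

We prove that the overpayment ratio can tend to 1 if and only if, for every route, some other route has almost none of its nodes on short detours from it. The lower bound covers all randomized mechanisms that always select a route, are Bayesian incentive compatible and individually rational for routes, and give no node an expected loss. The converse mechanism is truthful for routes in dominant strategies, and uses transfers to nodes off the winning route. In particular, the overpayment is always $\Omega(\sqrt h)$, and it is $\Omega(h)$ whenever the nodes lie on a line and have a common range. Adding one link can raise the optimal overpayment from $\Theta(\sqrt h)$ to $\Theta(h)$.

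## 1 Introduction

A Mobile Ad hoc Network (MANET) delivers packets through relays whose owners bear private forwarding costs. Pricing based protocols elicit these costs by paying premiums, whose sum is called the *overpayment*. When nodes bid separately, each relay collects its own premium, so long routes are expensive.

Khaledi, Khaledi and Rabiee [1] avoid this by making routes the bidders. A route reports its cost and predicted duration, the destination runs an optimal Bayesian auction, and the winner's nodes share one premium. For a fixed number of disjoint routes with $h$ relays each, the total costs concentrate. The premium is then $O(\sqrt h)$, and the ratio of payment to cost tends to 1. The simulations in [1], whose bidders are least-hop routes, report ratios close to 1.

Least-hop routes, however, usually share nodes. A route that changes its nodes' reports then changes its rivals' bids, and its nodes may earn money when a rival wins. It is natural to hope that a better mechanism could recover the small premium despite this. We show that this is often impossible, and we identify the networks in which it is possible.

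We make three contributions, all for i.i.d. discrete costs and at most $k$ candidate relays per hop. Constants depend on $k$ and on the cost distribution.

First, we introduce a parameter $\tau_L\in[0,1]$ that measures how hard it is to avoid a route together with its detours of fewer than $L$ nodes. We prove that every incentive compatible and individually rational mechanism overpays by $\Omega(\tau_L^4h/\sqrt L)$.

Second, we construct a mechanism that overpays by $O(\tau_Lh+h/\sqrt L)$ for any $L\le h$. Hence the overpayment can be $o(h)$ exactly when $\tau_L\to0$ for every fixed $L$.

Third, under the hazard rate condition of [1], we compute the exact optimum for chains of parallel segments. When consecutive hops are completely linked, route bidding saves nothing over node bidding.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the bounds, Section 5 applies them to specific networks, and Section 6 concludes. Two lemmas are proved in the appendices.

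## 2 Related Work

Earlier results can be grouped by which sets of agents may misreport together, as in Table 1.

**Table 1.** Categories of incentive requirements.

| Who may deviate | References | Typical conclusion |
|---|---|---|
| Single nodes | [2], [3], [4] | Premiums accumulate along a route |
| Disjoint groups | [1], [6], [7] | Grouping complements can lower premiums |
| Arbitrary pairs or groups | [10], [11], [12] | Few mechanisms remain truthful |
| Overlapping routes | This paper | Detours decide whether premiums are $o(h)$ |

The first category includes Ad hoc-VCG [2] and the worst-case lower bounds of Archer and Tardos [3] and of Elkind, Sahai and Steiglitz [4]. The latter paper also derives the optimal Bayesian path auction from Myerson's virtual costs [5]. These bounds use the incentive constraints of single nodes, which route bidding removes.

In the second category, Baron and Besanko [6] and Gilbert and Riordan [7] show that a buyer can gain by merging suppliers of complements. Armstrong [8] uses concentration of sums to make information rents small. Che and Kim [9] design single-item auctions against disjoint cartels. The closest work is [1], whose disjoint-route setting is a special case of ours.

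In the third category, Schummer [10] and Goldberg and Hartline [11] show that resisting all bribes or coalitions leaves little beyond posted prices. Mihalák, Penna and Widmayer [12] study bribeproof path auctions on small cost domains. Our requirement is weaker than resistance to all coalitions, since only whole routes deviate. We know of no earlier bound on the optimal overpayment under this requirement when routes overlap.

Several of our ingredients are known. Hiding a perturbation of size $1/\sqrt n$ in $n$ samples is the square root law of covert communication [13]. Randomizing a perturbed path to defeat detection is used by Arias-Castro et al. [14]. Our mechanism is of Groves type [15], and Theorem 3 uses Myerson's rent calculation. The new step in the lower bound forces the winner to *use* the perturbed nodes, although the destination sees all reports before choosing.

## 3 System Model

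The least-hop routes between a source and a destination form a layered network. Its relays lie in layers $V_1,\dots,V_h$, and links go from one layer to the next. A *route* is a path with one node in each layer, and every node lies on a route. We assume *width* at most $k$, meaning $|V_i|\le k$ for all $i$, with $k\ge2$.

The costs $c_v$ are independent with a common distribution $f$, which is positive on the integers $c_{\min},\dots,c_{\max}$. Here $1\le c_{\min}<c_{\max}$. Let $\mu$ be the mean, and put
$$\Delta=c_{\max}-\mu,\qquad b=c_{\max}-c_{\min},\qquad q=f(c_{\max}),\qquad \kappa=q^k .$$

Each node makes one report $r_v$, which enters the bid of every route through it. A mechanism always selects a route, possibly at random. Let $x_v(r)$ be the probability that $v$ is on the winner, and let $p_v(r)$ be its expected payment. Payments may have either sign and may go to any node. The truthful profit of $v$ is $u_v(c)=p_v(c)-c_vx_v(c)$.

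A route $P$ acting as a bidder knows its nodes' costs $c_P$, chooses their reports, and holds the prior about other nodes. It maximizes the sum of its nodes' profits. Define
$$U_P(r_P)=E\sum_{v\in P}u_v(r_P,c_{-P}),\qquad a_v^P(r_P)=E\,x_v(r_P,c_{-P}).$$
We require two properties.

* *Incentive Compatibility (IC):* for all $P$, $c_P$ and $r_P$,
$$U_P(c_P)\ge U_P(r_P)+\sum_{v\in P}(r_v-c_v)\,a_v^P(r_P).\tag{1}$$
* *Individual Rationality (IR):* $U_P(c_P)\ge0$ for all $P$ and $c_P$, and $E\,u_v(c)\ge0$ for every node $v$.

For disjoint routes, the route conditions are those of [1]. The node condition is a weak form of the guarantee in [1] that profit sharing covers each node's cost. We impose no constraint on deviations by proper subsets of a route.

The overpayment of a mechanism is $R=\sum_vE\,u_v(c)$. Let $R^*$ and $T^*$ be the least overpayment and the least expected total payment among IC and IR mechanisms. The *overpayment ratio* is the expected payment divided by the expected cost of the winner. This cost is $\Theta(h)$, so the ratio tends to 1 exactly when $R=o(h)$.

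As in [1], durations are independent of costs. Suppose a mechanism also uses reported link durations. Keep these reports truthful and average its constraints over the durations. This gives an IC and IR randomized mechanism of the above form with the same expected payments and costs. Conversely, a mechanism that ignores durations gives no reason to misreport them. Thus durations affect neither $R^*$ nor $T^*$, and we omit them.

## 4 The Bounds on Overpayment

For a route $P$ and a node $v$, the *detour length* is
$$\ell_P(v)=\min\{|Q\setminus P| : Q\text{ is a route through }v\}.$$
For an integer $L\ge1$, define
$$\tau_L=\frac1h\,\max_P\,\min_W\,\bigl|\{v\in W:\ell_P(v)<L\}\bigr|,$$
where $P$ and $W$ range over routes. Thus $\tau_1$ measures unavoidable overlap with $P$ itself, and $\tau_L=1$ for $L>h$.

Subsection 4.1 gives two basic lemmas. Subsections 4.2 and 4.3 prove the lower and upper bounds, and Subsection 4.4 computes an exact optimum.

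### 4.1 Deviations and Detours

A *random deviation* chooses a route $Q$ independently of the costs. It generates $r_Q$ from $Q$, $c_Q$ and independent coins. All other nodes report truthfully.

**Lemma 1.** *For every IC and IR mechanism and every random deviation,*
$$R\ge E\sum_v(r_v-c_v)\,x_v(r).$$

*Proof.* Fix $Q$. Nodes outside $Q$ have nonnegative expected profit, so $R\ge E\,U_Q(c_Q)$. Apply (1) and $U_Q(r_Q)\ge0$. Since $c_{-Q}$ is independent of $(c_Q,r_Q)$, we may replace $a_v^Q(r_Q)$ by $x_v(r)$ inside the expectation. Finally, average over $Q$. ∎

Call two nodes *comparable* if some route contains both.

**Lemma 2.** *Fix a route $P$.*

*(a) For $v\notin P$, the layers in which the node of $P$ is incomparable with $v$ form an interval of $\ell_P(v)$ layers that contains the layer of $v$. Some route through $v$ agrees with $P$ outside this interval.*

*(b) For an interval $B$ of layers, let $\mathcal Q_B$ be the set of routes that agree with $P$ outside $B$, and let $H_B$ be the set of their nodes in $B$. For every route $W$, the set $W\cap H_B$ occupies consecutive layers and is contained in a single member of $\mathcal Q_B$.*

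*Proof.* (a) The nodes of $P$ that reach $v$ form a prefix of $P$, and those reachable from $v$ form a suffix. Either may be empty, and neither meets the layer of $v$. Joining them through $v$ gives the required route. Every route through $v$ omits all other nodes of $P$, so their number is $\ell_P(v)$.

(b) Assume $W\cap H_B$ is nonempty. Let $u$ and $w$ be its first and last nodes, lying on $Q,Q'\in\mathcal Q_B$ respectively. Follow $Q$ to $u$, then $W$ to $w$, and then $Q'$. This route is in $\mathcal Q_B$, which proves both claims. ∎

### 4.2 The Lower Bound

We cut the network into blocks and let the deviating route take a random detour from $P$ in each. Its nodes inflate their reports so rarely that the destination can hardly tell which detour was taken.

Fix $P$, a number $0<\eta\le1$, an integer $n\ge4/\eta^2$, and an interval $B$ of at most $n$ layers. Put
$$\varepsilon=\eta\sqrt{q/(2n)}.$$
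We say that $Q\in\mathcal Q_B$ *inflates in $B$* if each of its nodes in $B$ independently reports $c_{\max}$ with probability $\varepsilon$, and otherwise reports truthfully. Other nodes in $B$ are truthful. For a route $W$, let $N_B$ count the nodes of $Q\cap W$ in $B$ that report $c_{\max}$.

**Lemma 3.** *There is a distribution $\nu_B$ on $\mathcal Q_B$ with the following property. Suppose $Q\sim\nu_B$ inflates in $B$, and $W$ is chosen by any randomized rule from the reports in $B$. Then*
$$E\,N_B\ \ge\ \eta\,E|W\cap H_B|-3k\eta^2n/\kappa^2 .$$

The proof is in Appendix A. It plays the destination's rule against an independent copy of itself and then applies the minimax theorem. Because $\nu_B$ works against every rule, the lemma can be applied in all blocks at once.

**Theorem 1.** *There is $\gamma=\gamma(k,f)>0$ such that, for every network of width at most $k$ and every integer $L\ge1$,*
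$$R^*\ \ge\ \gamma\,\tau_L^4\,\frac{h}{\sqrt L}.$$

*Proof.* Fix an IC and IR mechanism. Assume $\tau=\tau_L>0$, and let $P$ attain the maximum in its definition. Set $\eta=\kappa^2\tau/(24k)$.

First suppose $h+1<4/\eta^2$. Then $\tau^4h/\sqrt L\le4(24k/\kappa^2)^2$, so a positive constant lower bound suffices. Given that all nodes of $V_1$ report $c_{\max}$ and the others are truthful, some $v\in V_1$ is selected with probability at least $1/k$. Let a route through $v$ change only the report of $v$, always to $c_{\max}$. Lemma 1 gives $R\ge\Delta\kappa/k$.

Otherwise put $n=\min\{\lceil4L/\eta^2\rceil,\,h+1\}$, so that $4/\eta^2\le n\le5L/\eta^2$. Call the layers whose indices are multiples of $n$ *separators*. The remaining layers form at most $2h/n$ maximal intervals, called *blocks*. Let $H$ be the union of the sets $H_B$ over the blocks. We claim that
$$|W\cap H|\ge\tau h/2\quad\text{for every route }W.\tag{2}$$

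If $n=h+1$, then $H$ contains all nodes. Otherwise $n\ge4L/\tau$, so at most $2Lh/n\le\tau h/2$ layers are at distance less than $L$ from a separator. In any other layer, a node with $\ell_P(v)<L$ belongs to $H$, by Lemma 2(a). Since $W$ has at least $\tau h$ nodes with $\ell_P(v)<L$, (2) follows.

Draw $Q_B\sim\nu_B$ independently for each block. Let $Q$ follow $Q_B$ in each block and $P$ at the separators. This is a route, since every $Q_B$ agrees with $P$ at the separators. Let $Q$ inflate in every block, and let $W$ be the mechanism's choice.

The reports outside a block $B$ are independent of the pair consisting of $Q_B$ and the reports in $B$. They can therefore be treated as coins of a randomized rule, and Lemma 3 applies to $B$. Summing over blocks and using (2),
$$\sum_BE\,N_B\ \ge\ \frac{\eta\tau h}{2}-\frac{6k\eta^2h}{\kappa^2}=\frac{\eta\tau h}{4}.$$

Given $Q$, the pairs $(c_v,r_v)$ are independent across nodes. If $v\in Q$ lies in a block and $r_v=c_{\max}$, then
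$$E[r_v-c_v\mid Q,r]=\frac{\varepsilon\Delta}{q+\varepsilon(1-q)}\ge\varepsilon\Delta .$$
All other nodes have $r_v=c_v$. Lemma 1 now gives
$$R\ \ge\ \frac{\varepsilon\Delta\eta\tau h}{4}\ \ge\ \frac{\Delta}{4}\sqrt{\frac q{10}}\;\frac{\eta^3\tau h}{\sqrt L}.$$
Substituting the value of $\eta$ completes the proof. ∎

### 4.3 The Mechanism

A Groves mechanism for routes needs, for each route $P$, an upper bound on the winning cost that $P$ cannot influence. Since payments go to nodes, these bounds must also be sums of node terms shared among the routes. We achieve this by giving each node a bonus that depends only on nodes incomparable with it.

Fix $L\le h$. Divide the layers into $m=\lceil h/L\rceil$ consecutive blocks of at most $L$ layers, now without separators.

In each block, consider all nodes $z,w$ of its first layer and $z',w'$ of its last layer such that $w$ reaches $w'$. For each such quadruple, store one path $S(z,z',w,w')$ from $w$ to $w'$ that has the fewest nodes comparable with both $z$ and $z'$. Divide this path into three sets:

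* $S^0$, its nodes comparable with both $z$ and $z'$;
* $S^1$, its nodes incomparable with $z$;
* $S^2$, its remaining nodes, which are incomparable with $z'$.

Write $\xi(A)=\sum_{v\in A}(r_v-\mu)$. A node $z$ in the block's first layer and a node $z'$ in its last layer receive, respectively, the bonuses
$$\max\Bigl\{0,\max_{z',w,w'}\xi(S^1)\Bigr\}\qquad\text{and}\qquad\max\Bigl\{0,\max_{z,w,w'}\xi(S^2)\Bigr\}.$$
Let $y_v(r)\ge0$ be the total bonus of $v$.

Call a route *listed* if it follows a stored path in every block. Listed routes exist, because each piece of any route can be replaced by a stored path with the same endpoints. The winner $W(r)$ is a listed route of least reported cost, and $\Phi(r)$ denotes that cost. With $K=(\mu+\Delta\tau_L)h$, the payments are
$$p_v(r)=r_v\mathbf 1\{v\in W(r)\}+y_v(r)+\mathbf 1\{v\in V_1\}\,(K-\Phi(r)).$$

**Theorem 2.** *In this mechanism, truthful reporting is optimal for every route and gives it nonnegative profit, whatever the other nodes report. The mechanism is IC and IR, and*
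$$R\ \le\ k\Delta\,\tau_Lh+9kb\sqrt{\ln k}\;\frac h{\sqrt L}.$$

*Proof.* A route $P$ contains exactly one node of $V_1$. Its total profit is therefore
$$K+\sum_{v\in P}y_v(r)-\sum_{v\in W(r)\cap P}c_v-\sum_{v\in W(r)\setminus P}r_v .\tag{3}$$
Each $y_v$ depends only on nodes incomparable with $v$, so the bonuses in (3) do not depend on $r_P$. Truthful reporting makes the winner minimize the total of the last two sums over listed routes. Hence it is optimal.

Next, choose a route $W$ with at most $\tau_Lh$ nodes satisfying $\ell_P(v)<L$. In a given block, let $z,z'$ be the end nodes of $P$, and let $w,w'$ be those of $W$. Suppose $v$ lies in this block and $\ell_P(v)\ge L$. The interval of Lemma 2(a) meets the block and has at least $L$ layers, so it contains an end layer of the block. Thus $v$ is incomparable with $z$ or with $z'$.

Replace each piece of $W$ by $S(z,z',w,w')$. By the choice of the stored paths, the resulting listed route has $\sum|S^0|\le\tau_Lh$. Consequently
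$$\Phi(r)\le\mu h+\sum_{\text{blocks}}\bigl(\Delta|S^0|+\xi(S^1)+\xi(S^2)\bigr)\le K+\sum_{v\in P}y_v(r).$$
So (3) is nonnegative when $P$ is truthful. Also $E\,\Phi\le\mu h\le K$, so every node has nonnegative expected profit.

It remains to bound $R=\sum_vE\,y_v+|V_1|(K-E\,\Phi)$. For truthful reports and $|A|\le L$, Hoeffding's lemma gives $E\,e^{\lambda\xi(A)}\le e^{\lambda^2Lb^2/8}$ for all real $\lambda$. Hence the maximum of at most $k^4$ variables of the form $\pm\xi(A)$ has expectation at most $\sigma=b\sqrt{2L\ln k}$.

There are at most $2km$ bonuses, each a maximum of at most $k^3+1\le k^4$ such variables. Each block has at most $k^4$ stored paths, so $E\,\Phi\ge\mu h-m\sigma$. Therefore $R\le k\Delta\tau_Lh+3km\sigma$, and $m\le2h/L$ gives the claim. ∎

This mechanism may pay nodes off the winner. A node of $V_1$ may also lose money when $\Phi>K$, although no route does. Raising $K$ by $bh/\sqrt L$ preserves the order of the bound, and by Hoeffding's inequality this event then has probability at most $e^{-2h/L}$.

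**Corollary 1.** *Fix $k$ and $f$, and let $\delta=\min_{1\le L\le h}(\tau_L+L^{-1/2})$. Every network of width at most $k$ satisfies*
$$\Omega(\delta^5h)\le R^*\le O(\delta h).$$
*Along a sequence of such networks with $h\to\infty$, the overpayment ratio can tend to 1 if and only if $\tau_L\to0$ for every fixed $L$.*

*Proof.* The upper bound is Theorem 2. For the lower bound take $L=\lceil4/\delta^2\rceil$. Since $\delta\le2$, we have $L\le8/\delta^2$. If $L\le h$, the definition of $\delta$ gives $\tau_L\ge\delta/2$. Otherwise $\tau_L=1\ge\delta/2$. Now apply Theorem 1.

If $R^*=o(h)$, Theorem 1 forces $\tau_L\to0$ for each $L$. Conversely, if this holds, Theorem 2 gives $\limsup R^*/h=O(L^{-1/2})$ for every $L$. ∎

Thus, whenever a Bayesian mechanism achieves a ratio tending to 1, so does one that is truthful for routes in dominant strategies.

### 4.4 The Optimal Payment in a Chain of Bundles

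A *chain of bundles* consists of $m$ bundles in series. Bundle $j$ has $k$ disjoint paths, called *segments*, of $L_j$ nodes each. The end of every segment is linked to the start of every segment in the next bundle, and there are no other links.

Let $X_j$ be the cost of a segment in bundle $j$, and let $Y_j$ be the least segment cost in that bundle. Put $\rho_j(x)=\Pr[X_j<x]/\Pr[X_j=x]$. The hazard rate condition of [1], applied to a segment, says that $\rho_j$ is nondecreasing.

**Theorem 3.** *If every $\rho_j$ is nondecreasing, then*
$$R^*=\sum_jE\,\rho_j(Y_j),\qquad T^*=\sum_jE\,[Y_j+\rho_j(Y_j)].$$
*Both values are attained by holding a separate auction in each bundle.*

*Proof.* Fix an IC and IR mechanism, and let $P$ be a uniformly random route. In experiment $j$, all nodes in the first $j$ segments of $P$ have cost $c_{\max}$, and the other costs follow the prior. Let $G_j$ be the expectation of $U_P$ in this experiment. Each node is on $P$ with probability $1/k$, so $R=kG_0$. By IR, $G_m\ge0$.

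Fix $P$ and consider experiment $j-1$. Condition on the $j$th segment of $P$ having total cost $x$. Let $g(x)$ be the expected profit of $P$, and let $a(x)$ be the probability that this segment is selected.

The route can replace this segment's reports by an independent draw from the prior conditioned on total $x+1$. The nodes of a segment are selected together, so (1) gives $g(x)\ge g(x+1)+a(x+1)$. Hence
$$E\,g(X_j)-g(L_jc_{\max})\ \ge\ \sum_y\Pr[X_j<y]\,a(y)=E[\rho_j(X_j)a(X_j)].\tag{4}$$

Now average over $P$. The left side becomes $G_{j-1}-G_j$. In experiment $j-1$, the cost profile is independent of which segment $P$ uses in bundle $j$. The right side therefore becomes $1/k$ times the expected value of $\rho_j$ at the selected segment. This is at least $E\rho_j(Y_j)/k$.

Summing over $j$ gives $R\ge\sum_jE\rho_j(Y_j)$. The winner's expected cost is at least $\sum_jEY_j$, which gives the bound on $T^*$.

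For attainment, select the cheapest segment of each bundle, breaking ties by index. Pay it the largest possible total with which it would still win, and divide the premium equally among its nodes. Every route contains exactly one bidder of each auction, so this is IC and IR. A segment of cost $x$ earns one unit for each total $y>x$ that would win. Its expected premium is thus the right side of (4), and both bounds hold with equality. ∎

## 5 Examples and Numerical Results

The results of this section follow from Section 4 without simulation. Unless stated otherwise, $k$ and $f$ are fixed.

**All networks.** Taking $L=h+1$ in Theorem 1 gives $R^*=\Omega(\sqrt h)$. A network consisting of two or more disjoint routes has $\tau_h=0$, so $R^*=\Theta(\sqrt h)$. Hence the order achieved by [1] on disjoint routes cannot be improved in any network of bounded width.

**Routes that mix.** Suppose every node reaches every node $L$ layers later. By Lemma 2(a), all detour lengths are below $2L$. Thus $\tau_{2L}=1$ and $R^*=\Omega(h/\sqrt L)$. This is tight. A chain of bundles with all $L_j=L$ has this property and has $\tau_L=0$, so its optimal overpayment is $\Theta(h/\sqrt L)$.

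**Nodes on a line.** Suppose all nodes lie on a line, as on a road, and two nodes are linked when their distance is at most a common range. Lemma 4 in Appendix B shows that $\tau_2\ge9^{1-k}$. Thus $R^*=\Omega(h)$ for every placement of width at most $k$, even when disjoint routes exist.

**The effect of one link.** Take two disjoint lanes of $h$ nodes, with $h$ even. Let costs be uniform on $\{1,\dots,5\}$, the discrete form of the distribution simulated in [1]. Table 2 gives the optimal values.

**Table 2.** Optimal payments on two lanes.

| Links between the lanes | $R^*$ | $T^*$ |
|---|---|---|
| None | $\Theta(\sqrt h)$ | $3h\pm O(\sqrt h)$ |
| One, from layer $h/2$ to layer $h/2+1$ | $h+O(\sqrt h)$ | $4h\pm O(\sqrt h)$ |
| All links between consecutive layers | $6h/5$ | $17h/5$ |

In the first two rows there are at most three routes, so the winner's expected cost is $3h\pm O(\sqrt h)$ under any mechanism. This gives the first row.

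In the second row, the route using the new link shares at least $h/2$ nodes with every route. If all its nodes report 5, Lemma 1 gives $R\ge\Delta h/2=h$. Conversely, always use the half-lane leading to the new link and pay its nodes 5 each. Then hold the auction of Theorem 3 between the two second halves. This is IC and IR, with overpayment $h+O(\sqrt h)$.

Elkind [16] studied how deleting edges can lower VCG payments. Here an added link raises the *optimal* payment. The destination cannot ignore the link, because it creates a new bidder.

The third row is Theorem 3 with $L_j=1$, $\rho_j(x)=x-1$ and $EY_j=11/5$. The optimal mechanism is then Myerson's auction among individual nodes, so route bidding saves nothing.

With $k$ completely linked lanes, the same formula gives $R^*\le4h(4/5)^k$, while $\tau_2=1$. The constant in Theorem 1 must therefore decay exponentially in $k$, and Corollary 1 fails without a bound on the width.

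## 6 Conclusion

For layered networks of bounded width with i.i.d. discrete costs, route bidding can make the overpayment negligible exactly when every route, together with its short detours, can be almost entirely avoided. This holds for disjoint routes. It fails on a line, when routes mix within a bounded number of hops, and sometimes after a single link is added. Our bounds are tight in order for chains of equal bundles. For general networks they agree only up to the exponent of $\delta$, and we have not determined the best exponent.

## Appendix A

*Proof of Lemma 3.* Consider a finite zero-sum game. One player chooses $Q\in\mathcal Q_B$, which inflates in $B$. The other chooses a map from the reports in $B$ to routes $W$. Put $g=N_B/n$ and $t=|W\cap H_B|/n$, both in $[0,1]$. The first player's payoff is $E[g-\eta t]$. By the minimax theorem, it suffices to find, for each randomized rule, a distribution of $Q$ with payoff at least $-3k\eta^2/\kappa^2$.

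Fix a rule, and let $\Pr_0$ and $E_0$ refer to truthful reports. For $v\in H_B$ define
$$\pi_v=\Pr\nolimits_0[v\in W,\ r_v=c_{\max}],\qquad s=\frac1n\sum_{v\in H_B}\pi_v .$$

*Step 1: the winner cannot avoid high reports.* Let $I_i$ indicate that all nodes of layer $i$ report $c_{\max}$. Under $\Pr_0$ these indicators are independent, with means at least $\kappa$. Let $M_j$ be their centered partial sums in $B$. Doob's inequality gives $E_0\max_jM_j^2\le4\cdot n/4=n$.

By Lemma 2(b), $W\cap H_B$ occupies an interval of layers. So at least $\kappa|W\cap H_B|-2\max_j|M_j|$ of its nodes report $c_{\max}$. Therefore
$$s\ \ge\ \kappa E_0t-2/\sqrt n\ \ge\ \kappa E_0t-\eta.\tag{5}$$

*Step 2: the choice of $Q$.* Run the rule on an independent truthful sample to obtain a route $W'$. By Lemma 2(b), we can choose $Q\in\mathcal Q_B$ containing $W'\cap H_B$. Then $\Pr[v\in Q]\ge\pi_v$ for $v\in H_B$. Average over this $Q$, with the actual reports still truthful. Since $|H_B|\le kn$, the Cauchy–Schwarz inequality gives
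$$E\,[E_0\,g]\ \ge\ \frac1n\sum_{v\in H_B}\pi_v^2\ \ge\ \frac{s^2}{k}.\tag{6}$$

*Step 3: inflation changes little.* Fix $Q$, and let $E_Q$ denote expectation when it inflates. The likelihood ratio of the reports with respect to $\Pr_0$ is
$$Z=\prod_{v}\Bigl(1-\varepsilon+\frac\varepsilon q\mathbf 1\{r_v=c_{\max}\}\Bigr),$$
where $v$ ranges over the nodes of $Q$ in $B$. Hence
$$E_0(Z-1)^2\le(1+\varepsilon^2/q)^n-1\le e^{\eta^2/2}-1\le\eta^2 .$$
Using Cauchy–Schwarz, $g^2\le g$ and $t\le1$, we obtain
$$E_Q\,g\ge E_0g-\eta\sqrt{E_0g}\ge\tfrac12E_0g-\tfrac12\eta^2,\qquad E_Q\,t\le E_0t+\eta.\tag{7}$$

By (5), (6) and (7), the payoff is at least
$$\frac{s^2}{2k}-\frac{\eta(s+\eta)}{\kappa}-\frac{3\eta^2}{2}\ \ge\ -\frac{k\eta^2}{2\kappa^2}-\frac{\eta^2}{\kappa}-\frac{3\eta^2}{2}\ \ge\ -\frac{3k\eta^2}{\kappa^2},$$
where the first inequality minimizes over $s$. ∎

## Appendix B

Call a network *ordered* if each layer has a total order such that a link $u\to w$ implies a link $u'\to w'$ whenever $u'\ge u$ and $w'\le w$.

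Least-hop routes on a line form an ordered network. Put the source on the left. Hop distance from either endpoint is nondecreasing as one moves away from it. So the relays lie between the endpoints, and each layer lies to the right of the previous one. Ordering each layer by position gives the property.

**Lemma 4.** *For every $k\ge1$, an ordered network of width at most $k$ has $\tau_2\ge9^{1-k}$.*

*Proof.* We use induction on $k$, the case $k=1$ being immediate. Call the greatest node of a layer its *top* and the least its *bottom*. Since every node is on a route, each top links to the whole next layer, and each node links to the next bottom.

Divide the layers into *phases*, the first starting at layer 1. If a phase starts at layer $i$, the next starts at the first later layer whose top is reachable from the bottom of layer $i$. If there is no such layer, the phase runs to the end. Select every third phase, choosing the offset so that the selected phases contain at least $h/3$ layers.

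We construct a route $P$. Before the first selected phase it follows the tops. After a selected phase it enters the next bottom. From there it reaches the top at the start of the following phase, and it follows the tops until the next selected phase. If no selected phase remains, it continues arbitrarily from that bottom. Thus any path across a selected phase can be inserted into $P$.

In a selected phase with one layer, choose any node for $P$. Every node of that layer then has $\ell_P(v)\le1$.

Now consider a selected phase with $n\ge2$ layers. Call a node *low* if it is the bottom of the phase's first layer or is reachable from that node, and *high* otherwise. Every bottom is low. Every top is high by the definition of a phase, because a first layer with a single node would force $n=1$.

The low nodes form an initial part of the order in each layer. Hence every high node links to every low node of the next layer. Moreover, a path that becomes low stays low throughout the phase.

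Let $G'$ be the network formed by the all-high paths across the first $\lfloor n/2\rfloor$ layers. Let $G''$ be formed by the all-low paths across the remaining layers. Both are nonempty and ordered, with width at most $k-1$ and at least $n/3$ layers. Let $P$ follow the routes given by the induction hypothesis in $G'$ and $G''$.

Any route of $G'$ or $G''$ can replace the corresponding part of $P$. So a detour length in the whole network is at most the detour length in that subnetwork.

Every route $W$ is either high throughout the first part or low throughout the second. It therefore has at least $9^{2-k}n/3$ nodes with $\ell_P(v)\le1$ in this phase. Summing over the selected phases gives at least $9^{1-k}h$ such nodes. ∎
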